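\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\id}{\operatorname{id}}

\title{Tight bounds for level set estimation\\ from thresholded similarity queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SNG-DBSCAN estimates a density level set by asking whether random pairs of sample points are within distance $\epsilon$. We determine, up to constant factors, the smallest Hausdorff error that any algorithm can attain from such queries when it returns a subset of the sample. We consider H\"older densities on $\R^D$, for fixed $D\ge2$, that fall off like the $\beta$-th power of the distance outside the level set, and we take $\epsilon$ to be a sufficiently small constant. With $n$ points and $Q$ queries made in a fixed number $r$ of rounds, the minimax error is of order
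\[
(\log n/n)^{1/(2\beta+D)}+(\log Q/Q)^{1/(2\beta+D+1/r)}.
\]
With unlimited adaptivity the second term becomes $(\log^2Q/Q)^{1/(2\beta+D)}$. Thus $\Theta(n\log n)$ adaptive queries are necessary and sufficient for the full-data rate, while every fixed number of rounds needs polynomially more. The lower bounds hold even if each query chooses its own radius. The upper bounds remove the additive $\epsilon$ from the guarantee for SNG-DBSCAN, which we show is impossible with a single radius when $D=1$.
\end{abstract}

\section{Introduction}

DBSCAN \cite{ester} forms clusters from the high-degree vertices of the $\epsilon$-neighborhood graph. On $n$ samples from a density $f$ on $\R^D$, its output estimates a level set $\{f\ge\lambda\}$. When $f$ falls off like the $\beta$-th power of the distance from this set, the benchmark for the Hausdorff error is $(\log n/n)^{1/(2\beta+D)}$ \cite{tsybakov,singh}. We call this the \emph{full-data rate}. DBSCAN attains it up to logarithmic factors \cite{jiang17}.

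Jiang, Jang and \L\k{a}cki \cite{sng} proposed SNG-DBSCAN, which inspects only a random fraction $s$ of the pairs. It uses no coordinates, and it keeps one bit from each inspected pair: whether the distance is at most $\epsilon$. They showed that $s\asymp\log n/n$, or $O(n\log n)$ queries, recovers well-separated clusters. For general level sets their error bound has order
\begin{equation}\label{eq:sng}
\Big(\frac{\log n}{sn}\Big)^{1/(2\beta)}+\epsilon .
\end{equation}
The first term does not vanish at $s\asymp\log n/n$, and the second remains however many queries are made. They also suggested adaptive sampling of edges as a direction for further work.

This paper asks how much of \eqref{eq:sng} is forced by the one-bit queries, and how much adaptivity can gain. We work under a uniform version of the level set assumption of \cite{sng} (Assumption~\ref{as:main}). For fixed $D\ge2$ and a fixed small $\epsilon$, we find the minimax error for all large sample sizes and query budgets, both for each fixed number of rounds and for unlimited rounds. The table shows two consequences. Each entry is tight up to a constant factor.

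\begin{center}
\begin{tabular}{lll}
\toprule
Rounds & Best error with $n\log n$ queries & Queries for the full-data rate\\
\midrule
$1$ & $n^{-1/(2\beta+D+1)}$ & $n\,(n/\log n)^{1/(2\beta+D)}$\\
fixed $r$ & $n^{-1/(2\beta+D+1/r)}$ & $n\,(n/\log n)^{1/(r(2\beta+D))}$\\
unlimited & $(\log n/n)^{1/(2\beta+D)}$ & $n\log n$\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds in the first row cover every way of subsampling edges in advance, every radius, and every way of processing the sampled graph. The last row shows that the budget of SNG-DBSCAN is exactly the right one if it is spent adaptively.

For the lower bounds, we show that the answers can be generated while keeping most sample points hidden inside small cubes. Only the remaining points can reveal a small hole in the level set. For the upper bounds, we build small regions by intersecting $\epsilon$-balls and count the points in them. The main difficulty is to learn the volumes of these regions without coordinates. This is possible because the neighborhood graph is rigid when $D\ge2$.

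Our results concern the number of thresholded queries. We make no claim about practical running time. The lower bounds do not apply to queries that return exact distances, from which $O(n)$ queries recover the coordinates up to an isometry.

\section{Related Work}

Hausdorff rates for level sets with full access to the data are due to Tsybakov \cite{tsybakov} and Singh, Scott and Nowak \cite{singh}. Statistical analyses of DBSCAN include \cite{jiang17,wang}. DBSCAN++ \cite{dbscanpp} saves work by estimating the density at a subset of the points. Esfandiari, Mirrokni and Zhong \cite{emz} obtain almost linear time using coordinates. The closest work to ours is \cite{sng}. We know of no earlier query lower bound for level set estimation in its model.

A second line of work studies the value of interaction. Sorting in $r$ rounds takes about $n^{1+1/r}$ comparisons \cite{hh,aav}, and our exponent $1/r$ has the same origin in multiway search. Resolving a comparison by reading the leading bits of its operands is familiar from the analysis of Quicksort \cite{fj}. In density estimation under communication constraints \cite{bho,acst}, each sample sends arbitrary bits about its own coordinates. Lau and Scarlett \cite{ls} prove an adaptivity gap for mean estimation from interval queries. In our model each bit concerns two unknown points and no frame of reference is given.

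Finally, several papers recover positions or densities from geometric graphs \cite{hsj,dmm,ddhm,hjm}. For $m$ uniform points in the unit square and constant radius, Dani, D\'iaz, Hayes and Moore \cite{ddhm} obtain position error $O(\sqrt{\log m/m})$. For soft graphs on manifolds, Huang, Jiradilok and Mossel \cite{hjm} obtain distance error $\widetilde O(m^{-2/(D+5)})$. To cover all $\beta$ and $D\ge2$ we need local position error $O(\log m/m)$ under an unknown density, and we prove this as a lemma. We start from the common-neighbor distance estimate used in \cite{ddhm}. Its refinement rests on a local, infinitesimal form of the Beckman--Quarles theorem \cite{bq}, and on a compactness argument of the kind used for nonlocal Korn inequalities \cite{md}.

\section{Algorithm}\label{sec:alg}

\begin{algorithm}[H]
\caption{Level set estimation from thresholded queries}\label{alg:main}
\begin{algorithmic}
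\State \textbf{Inputs:} level $\lambda$, accuracy $h$, number of rounds $r\in\{1,2,\dots\}\cup\{\infty\}$.
\State Set aside $m$ sample points as \emph{landmarks} and $N$ others as \emph{test points} $X_1,\dots,X_N$.
\State In round 1, query all pairs of landmarks. Compute charts from the answers.
\State In each chart, run the search described below for each test point.
\State In each chart and for each grid point $y$, take the regions $A_i(y)$ of Lemma~\ref{lem:search} and compute
\[
\hat f(y)=\sum_{i\le N}\one\{X_i\in A_i(y)\}\Big/\sum_{i\le N}\vol\hat A_i(y)\qquad(0/0:=0).
\]
\State Accept $y$ if $\hat f(y)\ge\lambda-C_3h^\beta$.
\State \textbf{return} all $X_i$ that lie in $A_i(y)$ for some accepted $y$.
\end{algorithmic}
\end{algorithm}

Here and in the proof of the upper bound we rescale space so that $\epsilon=1$, and rescale $f$ and $\lambda$ accordingly. We write $B(x,t)$ for a closed ball and $v_D$ for the volume of the unit ball. The parameters are
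\[
\delta=h^{1+\beta},\quad m=\lceil C_1\delta^{-1}\log(1/h)\rceil,\quad N=\lceil h^{-(2\beta+D)}\log(1/h)\rceil,\quad C_0=5\sqrt D,\quad t_*=\frac1{20\sqrt D},
\]
and $C_1,C_2,C_3$ are large constants.

\paragraph{Charts.} A \emph{chart} has a landmark $z$ as its center, and a set of \emph{located} landmarks that includes all those in $B(z,7)$. Each located landmark $Z$ has an estimated position $\hat Z$. We require $|\hat Z-TZ|\le\delta$ for a single, unknown isometry $T$ with $Tz=0$. Within a chart we identify $x$ with $Tx$. The \emph{grid} is $Y=h\mathbb Z^D\cap B(0,3)$.

\paragraph{Cages.} A \emph{$t$-cage} for a point $y$ consists of located landmarks $Z_v$, one for each of the $2D$ signed coordinate vectors $v$, such that
\begin{equation}\label{eq:cage}
1-2t\le|\hat Z_v-y|\le1-t,\qquad |\hat Z_v-y-v|\le\frac1{2\sqrt D}.
\end{equation}
Its \emph{region} is $A=\bigcap_vB(Z_v,1)$, and its \emph{estimated region} is $\hat A=\bigcap_vB(\hat Z_v,1)$. Membership of a sample point in $A$ is decided by $2D$ queries.

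\paragraph{Search with unlimited rounds.} Fix an $h$-cage for each grid point. For a test point $X$, start with $p=0$ and $\rho=4$. While $\rho\ge2C_0h$, put $t=\min\{t_*,\rho/(2C_0)\}$ and test $X$ against a $t$-cage for each point of a constant-size $t/2$-net of $B(p,\rho)\cap B(0,4)$. If no region contains $X$, stop. Otherwise move $p$ to a net point whose region contains $X$, and halve $\rho$. After the loop, test $X$ against the fixed cages of all grid points within $3C_0h$ of $p$.

\paragraph{Search with $r$ rounds.} Put $t_j=h^{j/r}$ and $k=\lceil C_2h^{-1/r}\rceil$. Let $J_0$ be the set of all landmarks. In round $j$, query $X$ against $k$ independent uniform draws from $J_{j-1}$. If $j<r$, let $p_j$ be the first grid point, in a fixed order, for which the draws that answered yes contain a $t_j$-cage. Stop if there is none. Otherwise set
\[
J_j=\big\{Z\text{ located}:\ \big||\hat Z-p_j|-1\big|\le(C_0+2)t_j\big\}.
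\]
The first round needs no chart and is shared by all charts. Each test point has its own independent random seed. In either search, the algorithm stops if an object it needs does not exist.

\section{Theoretical Analysis}

The sample consists of $n$ i.i.d.\ points with density $f$. A query names two indices and returns whether the two points are within distance $\epsilon$. An \emph{$r$-round algorithm} makes at most $Q$ queries in $r$ batches, each chosen using the earlier answers and a random seed. The value $r=\infty$ places no limit on the number of batches. The algorithm returns a set of indices. Its \emph{error} is the Hausdorff distance between the corresponding points and $L_f=\{f\ge\lambda\}$, and is infinite if the output is empty.

\begin{assumption}\label{as:main}
Fix known constants $\lambda,\beta,r_c,H,R_0>0$, $0<\check C<\hat C$ and $0<\alpha\le\min\{\beta,1\}$. The density $f$ vanishes outside $B(0,R_0)$, the set $L_f$ is nonempty, and:
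\begin{itemize}
\item $|f(x)-f(y)|\le H|x-y|^\alpha$ for all $x,y\in\R^D$;
\item $\lambda-f(x)\ge\check C\min\{d(x,L_f),r_c\}^\beta$ for all $x\notin L_f$;
\item $\lambda-f(x)\le\hat C\,d(x,L_f)^\beta$ whenever $d(x,L_f)\le r_c$.
\end{itemize}
\end{assumption}

Let $\mathcal F$ be the class of these densities. This is Assumption 2 of \cite{sng}, with the modulus of continuity and the gap far from $L_f$ made uniform, as a minimax statement requires. As in \cite{sng}, and unlike in \cite{singh}, $f$ may be flat inside $L_f$. Our lower bounds use such densities.

For lower bounds we take the constants to be \emph{nondegenerate}. This means that $\check Cr_c^\beta<\lambda$, that $\int(\lambda-\hat C|x|^\beta)_+\,dx<1$, and that $H$ and $R_0$ are large enough in terms of the other constants. Define
\[
N(h)=h^{-(2\beta+D)}\log(1/h),\qquad k_r(h)=h^{-1/r}\ \ (r<\infty),\qquad k_\infty(h)=\log(1/h).
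\]
Unless stated otherwise, constants may depend on $D$, $r$ and the constants of $\mathcal F$. In upper bounds they may also depend on $\epsilon$. The accuracy $h$ is always sufficiently small. All proofs are in the Appendix.

\subsection{Lower Bounds for Every Number of Rounds}\label{sec:lower}

In this subsection each query may choose its own radius. The argument has three steps.
\begin{enumerate}
\item We answer the queries while exposing the exact positions of few points (Lemma~\ref{lem:expose}).
\item We show that an accurate estimator must detect a hole of size $h$ (Lemma~\ref{lem:test}).
\item We show that the exposed points are too few to detect it (Theorem~\ref{thm:lower}).
\end{enumerate}

Choose $a\in(\check C,\hat C)$ with $\int(\lambda-a|x|^\beta)_+\,dx<1$. By continuity there is a cube $K$ centered at $0$ for which
\[
f_0(x)=\big(\lambda-a\,d(x,K)^\beta\big)_+
\]
is a density. Subdivide $K$ dyadically, and let $b_l$ be the side length at level $l$. Let $\ell$ be the largest level with $b_\ell\ge32h$, and put $b=b_\ell$. The $M=2^{D\ell}$ cubes of level $\ell$ are called \emph{cells}. For a cell $v$, let $p_v^\pm$ be its center shifted by $\pm b/4$ along the first axis, and set
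\begin{equation}\label{eq:bump}
\phi_v(x)=a\big(b/8-|x-p_v^+|\big)_+^\beta-a\big(b/8-|x-p_v^-|\big)_+^\beta,\qquad f_v=f_0+\phi_v.
\end{equation}
The level set of $f_0$ is $K$. That of $f_v$ is $K$ with the open ball of radius $b/8$ around $p_v^-$ removed. All these densities belong to $\mathcal F$, and they give the same mass to each dyadic cube of level at most $\ell$.

The \emph{depth} of a query is the least $l$ such that the level-$l$ cubes containing its endpoints determine the answer. A point outside $K$ counts as its own cube at every level. Given a cap $1\le\ell^*\le\ell$, we build a \emph{record} of the execution. It starts with the random seed and the indices and positions of all points outside $K$. For each query, we reveal the cubes of both endpoints level by level, until we reach the depth or the cap. If the depth exceeds the cap, the endpoints in $K$ are \emph{exposed}: their exact positions are revealed at the end of the round. The record determines all answers and the output.

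\begin{lemma}[Few points are exposed]\label{lem:expose}
Under $f_0$, the expected number of exposed points is at most $32D^{3/2}Q/\ell^*$. For each $j\ge1$, the expected number exposed in the first $j$ rounds is at most $32D^{3/2}Q\,2^{-\ell^*/j}$.
\end{lemma}

Let $P_0$ and $P_v$ be the laws of the record under $f_0$ and $f_v$. The record need not contain the positions of the output points, so the reduction to testing needs a short argument.

\begin{lemma}[Reduction to testing]\label{lem:test}
Suppose that the error is at most $h$ with probability at least $2/3$ for every $f\in\mathcal F$. Then for every cap and every nonempty set $V$ of cells,
\[
\TV\Big(P_0,\ \frac1{|V|}\sum_{v\in V}P_v\Big)\ge\frac14 .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $D\ge1$, let the constants of $\mathcal F$ be nondegenerate, and fix $r\in\{1,2,\dots\}\cup\{\infty\}$. There is $c>0$ such that the following holds for all small $h$. If an $r$-round algorithm has error at most $h$ with probability at least $2/3$ for every $f\in\mathcal F$, then
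\[
n\ge c\,N(h)\qquad\text{and}\qquad Q\ge c\,N(h)\,k_r(h).
\]
This holds even if the algorithm chooses a separate radius for each query.
\end{theorem}

The bound on $n$ is the classical one \cite{tsybakov}, and we include it for completeness.

\begin{remark}
SNG-DBSCAN makes $n\lceil sn\rceil$ queries in one round. At $s\asymp\log n/n$, any procedure applied to its sampled graph therefore has worst-case error $\Omega(n^{-1/(2\beta+D+1)})$, however $\epsilon$ is tuned. The full-data rate requires $sn=\Omega((n/\log n)^{1/(2\beta+D)})$.
\end{remark}

\subsection{Matching Upper Bounds at a Fixed Radius}

In this subsection $D\ge2$, $f\in\mathcal F$, and $\epsilon\le\epsilon_0$ is fixed, where $\epsilon_0>0$ depends only on $D,\lambda,H,\alpha$. The lemmas are stated in units of $\epsilon$. We first construct charts, then show that cages have accurately known volumes, and then show that the search finds the test points inside them.

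\begin{lemma}[Charts]\label{lem:chart}
There is a constant $C$ such that the following holds if $\delta$ is small and $m\ge C\delta^{-1}\log m$, with $m\ge 2$. From the answers for all pairs of $m$ landmarks, one can compute $O(1)$ candidate charts. With probability $1-O(1/m)$, all of them are charts of accuracy $\delta$, and every point of $L_f$ is within distance $2$ of one of their centers.
\end{lemma}

\begin{lemma}[Cages]\label{lem:cage}
Let $4\delta\le t\le t_*$. For any $t$-cage for $y$, both $A$ and $\hat A$ contain $B(y,t/2)$ and lie in $B(y,C_0t)$. Moreover, $\vol A/\vol\hat A=1+O(\delta/t)$.
\end{lemma}

This explains the choice of $\delta$. We need the density to accuracy $h^\beta$ on regions of size $h$, so we need $\delta/h\le h^\beta$.

\begin{lemma}[Search]\label{lem:search}
With probability $1-O(1/m)$ over the landmarks, the conclusion of Lemma~\ref{lem:chart} holds, and for every chart, $y\in Y$ and $i\le N$ there is a set $A_i(y)$ with the following properties.
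\begin{enumerate}
\item It is empty or is the region of an $h$-cage for $y$. Which case holds, and the cage, can be computed from the landmark answers and the seed of $X_i$.
\item It is nonempty with probability at least $1/2$ over that seed.
\item The search reveals whether $X_i\in A_i(y)$.
\end{enumerate}
The search uses $O(k_r(h))$ queries per test point.
\end{lemma}

We write $\hat A_i(y)$ for the corresponding estimated region, which is empty if $A_i(y)$ is.

\begin{theorem}\label{thm:upper}
Let $D\ge2$, and fix $\epsilon\le\epsilon_0$ and $r\in\{1,2,\dots\}\cup\{\infty\}$. Algorithm~\ref{alg:main} uses $O(N(h))$ sample points and $O(N(h)k_r(h))$ queries of radius $\epsilon$, in $r$ rounds. For every $f\in\mathcal F$, its error is $O(h)$ with probability $1-O(h)$.
\end{theorem}

Let $\mathcal E_r(n,Q)$ be the infimum of the errors that an $r$-round algorithm with queries of radius $\epsilon$ can guarantee on $\mathcal F$ with probability $2/3$. Solving the bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} for $h$ gives the main result.

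\begin{theorem}\label{thm:main}
Let $D\ge2$, let the constants of $\mathcal F$ be nondegenerate, and fix $\epsilon\le\epsilon_0$. For each fixed finite $r$ and all sufficiently large $n$ and $Q$,
\begin{align*}
\mathcal E_r(n,Q)&\asymp\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+D}}+\Big(\frac{\log Q}{Q}\Big)^{\frac1{2\beta+D+1/r}},\\
\mathcal E_\infty(n,Q)&\asymp\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+D}}+\Big(\frac{\log^2Q}{Q}\Big)^{\frac1{2\beta+D}}.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:label}
For clustering, one may want the output to contain every sample point of $L_f$. When $r=\infty$, this costs $O(n\log(1/h))$ further queries and keeps the error $O(h)$. So $O(n\log n)$ queries also label the whole sample at the full-data rate.
\end{remark}

\subsection{The Additive Term in One Dimension}

For $D\ge2$, a single constant radius is as good, up to constants, as a free choice of radii. On the line this fails, and the term $\epsilon$ in \eqref{eq:sng} is necessary.

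\begin{theorem}\label{thm:line}
Let $D=1$ and let the constants of $\mathcal F$ be nondegenerate. There is $c>0$ such that $\mathcal E_\infty(n,Q)\ge c\epsilon$ for all sufficiently small $\epsilon$ and all $n$ and $Q$.
\end{theorem}

\section{Conclusion}

For fixed $D\ge2$ and a small constant radius, we determined how the Hausdorff error over $\mathcal F$ depends on the sample size, the number of thresholded queries and the number of rounds. Adaptive edge sampling gives a polynomial gain, and each further round improves the exponent. Our one-round algorithm concentrates its queries on landmarks, and we do not know whether a uniformly sampled graph supports the same rate. The sharp dependence on $\epsilon$ when it shrinks with $n$ is also open.

\section*{Broader Impact}

This work is theoretical. It shows that thresholded similarities can determine relative positions far more precisely than the threshold suggests. Releasing only such bits should therefore not be assumed to protect location privacy.

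\appendix
\section{Proofs}

Besides the inequalities of Bernstein and Pinsker, we use three standard facts.

\begin{itemize}
\item \emph{Relative VC bound} \cite{bbl}. Fix a class of sets of finite VC dimension, and let $\mathcal P_m$ be the empirical measure of $m$ i.i.d.\ draws from $\mathcal P$. With probability at least $1-1/m$, every set $A$ in the class satisfies
\[
|\mathcal P_m(A)-\mathcal P(A)|\le C\big(\sqrt{\mathcal P(A)\log m/m}+\log m/m\big).
\]
We apply this to Boolean combinations of at most three balls.
\item \emph{Fourier decay} \cite[Ch.~VIII, \S3]{stein}. A measure with a smooth density on the unit sphere of $\R^D$ has Fourier transform $O((1+|\xi|)^{-(D-1)/2})$.
\item \emph{Rellich's theorem.} A bounded sequence in $H^{1/2}(\R^D)$ has a subsequence that converges in $L^2$ on any given ball.
\end{itemize}

\subsection{The lower bound}

Each step in the construction of the record reveals information about one point, and the earlier record determines which step comes next. Hence, given the record at any time, the unexposed points of $K$ are independent. Each has the law of $f$ conditioned on its smallest revealed cube. All our densities give these cubes the same masses, so
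\begin{equation}\label{eq:lr}
\frac{dP_v}{dP_0}=\prod_{i\text{ exposed}}\big(1+\phi_v(X_i)/\lambda\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:expose}]
Define the \emph{level} of a point in $K$ as the largest depth of a query that has involved it, starting from $0$. A point is exposed exactly when its level exceeds $\ell^*$.

Suppose that $X_i$ has level $l_0\le\ell^*$ at the start of a round, and that this round compares it with $X_{i'}$ at radius $t$. If the depth exceeds $l$, then $\big||X_i-X_{i'}|-t\big|\le2\sqrt D\,b_l$. Given $X_{i'}$ and the record at the start of the round, $X_i$ is uniform on a cube of side $b_{l_0}$. Any sphere meets this cube in area at most $2Db_{l_0}^{D-1}$, because surface area is monotone under inclusion of convex bodies. Integrating over the radius bounds the conditional probability:
\begin{equation}\label{eq:depth}
\Pr(\text{depth}>l)\le8D^{3/2}\,2^{l_0-l}.
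\end{equation}

Sum \eqref{eq:depth} over $l\ge l_0$. A query raises the level of an unexposed endpoint by at most $16D^{3/2}$ in expectation. So the sum of $\min\{\text{level},\ell^*+1\}$ over all points has expectation at most $32D^{3/2}Q$. This proves the first claim.

For the second, put $g=\lfloor\ell^*/j\rfloor$. If a point is exposed by round $j$, then in some round $j'\le j$ its level rises from at most $(j'-1)g$ to more than $j'g$. By \eqref{eq:depth}, a given query causes such a rise at a given endpoint with probability at most $8D^{3/2}2^{-g}$. There are at most $2Q$ endpoints, and $2^{-g}\le2\cdot2^{-\ell^*/j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $B_v=B(p_v^-,b/16)$. Under $f_0$, an output with error at most $h$ meets every $B_v$. Under $f_v$, such an output misses $B_v$. Let $g_v$ be the probability under $f_0$, given the record, that the output meets $B_v$. Put $g=\min_vg_v$. Then $\E_0g\ge2/3$.

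Given the record, the output indices are fixed, and the events $\{X_i\in B_v\}$ are independent under both densities. Let $\theta=ab^\beta/\lambda$. Since $f_v\ge(1-\theta)f_0$ and the revealed cubes have equal masses, each of these events has at least $1-\theta$ times as much conditional probability under $f_v$ as under $f_0$. The same is then true of their union, as one sees by retaining each event independently with probability $1-\theta$. Hence $(1-\theta)\E_vg\le1/3$ for every $v$. As $0\le g\le1$, the total variation distance is at least $2/3-1/(3(1-\theta))$, which exceeds $1/4$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=b^{-D}\int(\phi_v/\lambda)^2$. Then $\zeta\asymp h^{2\beta}$ and $M\log M/\zeta\asymp N(h)$.

We begin with a second moment calculation. Let $G$ be a dyadic cube made of $M'$ cells, and take $\nu$ independent draws from $f$ conditioned on $G$. Let $\Lambda_v$ be their likelihood ratio for a cell $v\subset G$. Under $f_0$ we have $\E\Lambda_v\Lambda_{v'}=1$ for $v\ne v'$, and $\E\Lambda_v^2=(1+\zeta/M')^\nu$. So the $\chi^2$-divergence of the uniform mixture over $v\subset G$ from the null is at most $e^{\nu\zeta/M'}/M'$. In particular,
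\begin{equation}\label{eq:chi}
\nu\zeta/M'\le\tfrac12\log M'\quad\Longrightarrow\quad\TV\le(M')^{-1/4}.
\end{equation}

\emph{Sample size.} The record can be generated from $n$ draws of $f$ conditioned on $K$, together with randomness whose law does not depend on the hypothesis. Apply \eqref{eq:chi} with $G=K$. Lemma~\ref{lem:test} gives $n>M\log M/(2\zeta)$.

\emph{Unlimited rounds.} Take $\ell^*=\lfloor\ell/2\rfloor$. Each cube of level $\ell^*$ contains $M'\ge\sqrt M$ cells. By Lemma~\ref{lem:expose}, one such cube $G$ contains at most $CQM'/(\ell M)$ exposed points in expectation under $f_0$. Put $\nu=\lceil20CQM'/(\ell M)\rceil$. Under $f_0$, more than $\nu$ points are exposed in $G$ with probability at most $1/20$.

The successive exposures in $G$ can be read from an i.i.d.\ sequence drawn from $f$ conditioned on $G$. Every other step has the same conditional law under $f_0$ and under all $f_v$ with $v\subset G$. Stop this simulation if it needs more than $\nu$ terms. If the condition in \eqref{eq:chi} holds, then every event $E$ satisfies
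\[
P_0(E)\le\frac1{M'}\sum_{v\subset G}P_v(E)+(M')^{-1/4}+\frac1{20}.
\]
This contradicts Lemma~\ref{lem:test}. So the condition fails, which gives $Q\ge c\ell M\log M/\zeta$, as required.

\emph{Finite $r$.} Take $\ell^*=\ell$, and suppose that $Q\le c_1N(h)h^{-1/r}$ for a small constant $c_1$. Let $\mathcal T$ be the record just before the exposures of round $r$. Let $n_v'$ and $n_v''$ count the points of cell $v$ exposed before round $r$ and in round $r$, respectively. Both counts are determined by $\mathcal T$. Factor \eqref{eq:lr} accordingly as $\Lambda_v'\Lambda_v''$. Then $\Lambda_v'$ is the likelihood ratio of $\mathcal T$. Under $f_0$ and given $\mathcal T$, the $\Lambda_v''$ are independent, with mean $1$ and second moment $(1+\zeta)^{n_v''}$.

The earlier rounds contribute almost nothing. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, summing over the successive exposures gives $\E_0[-\log\Lambda_v']\le\zeta\,\E_0n_v'$. By the inequalities of Pinsker and Jensen,
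\[
\frac1M\sum_v\E_0|\Lambda_v'\Lambda_v''-\Lambda_v''|=\frac1M\sum_v\E_0|\Lambda_v'-1|\le\Big(\frac{2\zeta}M\,\E_0\sum_vn_v'\Big)^{1/2}.
\]
This is zero if $r=1$. Otherwise Lemma~\ref{lem:expose} bounds its square by $Ch^{1/(r-1)-1/r}\log(1/h)=o(1)$.

Call $v$ \emph{heavy} if $\zeta n_v''>\frac12\log M$. By Lemma~\ref{lem:expose}, the expected fraction of heavy cells is at most $C\zeta Qh^{1/r}/(M\log M)\le C'c_1$. A heavy cell has $\E_0[|\Lambda_v''-1|\mid\mathcal T]\le2$. For every other cell, $\Lambda_v''$ has conditional variance at most $\sqrt M$. Therefore
\[
2\TV\Big(P_0,\frac1M\sum_vP_v\Big)=\E_0\Big|\frac1M\sum_v\Lambda_v'\Lambda_v''-1\Big|\le o(1)+2C'c_1+M^{-1/4}.
\]
For small $c_1$ and $h$ this contradicts Lemma~\ref{lem:test}.
\end{proof}

\subsection{A rigidity estimate}

To build a chart, we will repeatedly correct the estimated positions using the queries whose answers they mispredict. This subsection shows that the linearized correction contracts the error, up to rigid motions. Here $D\ge2$, and all constants depend only on $D$.

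Put $R=2D+4$, $\Omega=B(0,R+\frac12)$ and $\psi(x)=\min\{1,(R-|x|)_+\}$. Write $\|\cdot\|_\infty$ for the supremum over $\Omega$ and $\|\cdot\|_\psi$ for the norm of $L^2(\psi\,dx)$. Fix a smooth even probability density $\kappa$ supported in $[-1,1]$. For $0<\tau\le1/8$, define
\[
\kappa_\tau(t)=\frac1\tau\,\kappa\Big(\frac{t-1}\tau\Big),\qquad\sigma_\tau(x)=\kappa_\tau(|x|),\qquad\Sigma_\tau(x)=\sigma_\tau(x)\frac{xx^\top}{|x|^2}.
\]
For a vector field $u$ on $\Omega$, set
\[
\mathcal A_\tau u(x)=\int\Sigma_\tau(x-y)\big(u(x)-u(y)\big)\psi(y)\,dy,\qquad\mathcal J_\tau=I-\gamma\mathcal A_\tau,\qquad\gamma=\frac1{2^DDv_D}.
\]
Since $\gamma\|\sigma_\tau\|_1\le1/2$, we have $\|\mathcal J_\tau u\|_\infty\le2\|u\|_\infty$. Let $\mathcal R$ be the space of infinitesimal rigid motions $x\mapsto Sx+p$, with $S$ skew-symmetric. The operator $\mathcal A_\tau$ vanishes on $\mathcal R$.

\begin{lemma}\label{lem:bq}
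Let $u$ be locally integrable on the open ball of radius $R$. Suppose that $\langle u(x+e)-u(x),e\rangle=0$ for almost all $x$ and unit vectors $e$ such that $x$ and $x+e$ lie in this ball. Then $u$ agrees almost everywhere with an element of $\mathcal R$.
\end{lemma}

\begin{proof}
Mollification preserves the identity on a slightly smaller ball, and $\mathcal R$ is finite-dimensional. So we may assume that $u$ is smooth and that the identity holds everywhere on a ball of radius greater than $R-1$.

Write $\Delta_eu(x)=u(x+e)-u(x)$. Let $|x|<D+3$ and let $e_1,\dots,e_D$ be unit vectors. Differences commute, so $\Delta_{e_1}\cdots\Delta_{e_D}u(x)$ is orthogonal to every $e_i$. It therefore vanishes when the $e_i$ form a basis, and by continuity it always vanishes. Differentiate once in each $e_i$, in a direction $v_i\perp e_i$. Only one term depends on all the $e_i$, so
\[
\partial_{v_1}\cdots\partial_{v_D}u(x+e_1+\dots+e_D)=0.
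\]
Since $D\ge2$, any given $v_i$ is orthogonal to some unit vector $e_i$. Thus all derivatives of order $D$ vanish on $\{|x|<3\}$, and $u$ equals a polynomial $g$ there.

The polynomial identity $\langle g(x+e)-g(x),e\rangle=0$ extends to all $x$. So $t\mapsto\langle g(x+te),e\rangle$ is a periodic polynomial, and hence is constant. This gives $\langle g(x)-g(y),x-y\rangle=0$ for all $x,y$. After subtracting $g(0)$, it follows that $\langle g(x),y\rangle=-\langle g(y),x\rangle$. Hence $g\in\mathcal R$.

Finally, suppose that $u=g$ on $\{|x|<\rho\}$ with $\rho\ge3$. For a point $x$ of the domain with $|x|<\rho+\frac12$, a nonempty open set of unit vectors $e$ satisfies $|x+e|<\rho$. The vector $u(x)-g(x)$ is orthogonal to all of them, so it is zero. Repeating this step covers the domain.
\end{proof}

\begin{lemma}\label{lem:contract}
There are $\tau_0>0$, an integer $j_0$ and a constant $C$ with the following property. For every $\tau\le\tau_0$ and every bounded Borel field $u$ on $\Omega$, some $g\in\mathcal R$ satisfies
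\[
\|g\|_\infty\le C\|u\|_\infty,\qquad\|\mathcal J_\tau^{j_0}u-g\|_\infty\le\tfrac18\|u\|_\infty .
\]
\end{lemma}

\begin{proof}
Write $\mathcal A_\tau u=\mathsf M_\tau u-\Sigma_\tau*(\psi u)$, where $\mathsf M_\tau=\Sigma_\tau*\psi$. For each $x\in\Omega$, the directions $e$ in a spherical cap of fixed size satisfy $\psi(x-te)\ge1/4$ for all $|t-1|\le1/8$. Hence $\mathsf M_\tau\succeq cI$ on $\Omega$. Since $\psi$ is Lipschitz, $\mathsf M_\tau$ converges uniformly as $\tau\to0$. The kernels are averages of smooth measures on spheres of radius near $1$, so uniformly in $\tau$,
\begin{equation}\label{eq:decay}
|\widehat{\sigma_\tau}(\xi)|+|\widehat{\Sigma_\tau}(\xi)|\le C(1+|\xi|)^{-1/2}.
\end{equation}

\emph{Step 1: a spectral gap.} The operator $\mathcal A_\tau$ is self-adjoint on $L^2(\psi\,dx)$. Its quadratic form is $\frac12\int\kappa_\tau(t)t^{D-1}E_t(u)\,dt$, where
\[
E_t(u)=\int_{|e|=1}\int\langle u(x+te)-u(x),e\rangle^2\,\psi(x+te)\psi(x)\,dx\,de .
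\]
It follows that $0\preceq\gamma\mathcal A_\tau\preceq I$. We claim that $\langle\mathcal A_\tau u,u\rangle_\psi\ge c\|u\|_\psi^2$ for all small $\tau$ and all $u\perp\mathcal R$.

Otherwise there are $\tau_i\to0$ and unit vectors $u_i\perp\mathcal R$ with $\langle\mathcal A_{\tau_i}u_i,u_i\rangle_\psi\to0$. By positivity and boundedness, $\mathcal A_{\tau_i}u_i\to0$. By \eqref{eq:decay}, the fields $\Sigma_{\tau_i}*(\psi u_i)$ are bounded in $H^{1/2}$. Rellich's theorem and the identity
\[
u_i=\mathsf M_{\tau_i}^{-1}\big(\mathcal A_{\tau_i}u_i+\Sigma_{\tau_i}*(\psi u_i)\big)
\]
show that a subsequence converges in $L^2(\psi\,dx)$ to a unit vector $u\perp\mathcal R$. Along it, $\langle\mathcal A_{\tau_i}u,u\rangle_\psi\to0$. The function $t\mapsto E_t(u)$ is continuous, because translations of $\sqrt\psi\,u$ are continuous in $L^2$ and $\sqrt\psi$ is uniformly continuous. So $E_1(u)=0$. Lemma~\ref{lem:bq} gives $u\in\mathcal R$, a contradiction.

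\emph{Step 2: a uniform bound.} Let $\|u\|_\infty=1$, and let $g$ be the orthogonal projection of $u$ onto $\mathcal R$. Since $\mathcal R$ is finite-dimensional, $\|g\|_\infty\le C$. Put $v_j=\mathcal J_\tau^ju-g=\mathcal J_\tau^j(u-g)$. Step 1 and the lower bound on $\mathsf M_\tau$ give a constant $q<1$ with
\[
\|v_j\|_\psi\le Cq^j,\qquad|v_{j+1}|\le q|v_j|+\sigma_\tau*(\psi|v_j|)\quad\text{on }\Omega .
\]
Fix $\rho\in(q,1)$ and let $F=\sum_{j=0}^J\rho^{-j}|v_j|$, for any $J$. The first inequality gives $\|\psi F\|_2\le C$. Summing the second gives $F\le C+C\sigma_\tau*(\psi F)$ on $\Omega$. The same expression bounds $\psi F$ on all of $\R^D$. Substituting it into itself $D$ times yields
\[
F\le C+C\,\sigma_\tau^{*(D+1)}*(\psi F)\le C+C\,\|\sigma_\tau^{*(D+1)}\|_2\,\|\psi F\|_2 .
\]
By \eqref{eq:decay} and Plancherel's theorem, the right side is bounded uniformly in $\tau$ and $J$. Hence $\|v_j\|_\infty\le C\rho^j$. Choose $j_0$ with $C\rho^{j_0}\le1/8$.
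\end{proof}

\subsection{Construction of the charts}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
We use small constants $U_0$ and $\eta$ that depend only on $D$. Step 4 fixes $U_0$, and Step 2 then fixes $\eta$. In the original units, choose $\epsilon_0$ so that $H(3R\epsilon_0)^\alpha\le\eta\lambda/4$. After rescaling,
\begin{equation}\label{eq:flat}
|f(x)/f(z)-1|\le\eta\qquad\text{whenever }f(z)\ge\lambda/4\text{ and }|x-z|\le3R .
\end{equation}

\emph{Step 1: centers.} Call the first half of the landmarks \emph{pilots}, and let $\mathcal P'$ be their empirical measure. Condition on pilots that satisfy the VC bound. Call a pilot $z$ \emph{core} if $\mathcal P'(B(z,1))\ge\lambda v_D/2$. The centers are a maximal set of pairwise nonadjacent core pilots. There are $O(1)$ of them, since the support is bounded.

A core pilot $z$ is within distance $1$ of a point where $f\ge\lambda/3$, so $f(z)\ge\lambda/4$ by \eqref{eq:flat}. If $x\in L_f$, then $f\ge(1-\eta)\lambda$ on $B(x,2)$, so $B(x,1)$ contains a pilot and that pilot is core. Hence $x$ is within distance $2$ of a center.

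Fix a center $z$ and put $\bar f=\mathcal P'(B(z,1))/v_D$. Then $f/\bar f=1+O(\eta)$ on $B(z,3R)$. The maps below are defined at arbitrary points $x$. Their values depend on $x$ only through its adjacencies to landmarks, so the algorithm can evaluate them at every landmark.

\emph{Step 2: a coarse embedding.} Write $[x]=\min\{|x|,2\}$. The volume of the intersection of two unit balls is a continuous, strictly decreasing function of the distance between their centers on $[0,2]$. Define $\hat d(x,a)$ by applying the inverse function to
\[
\min\big\{v_D,\ \mathcal P'(B(x,1)\cap B(a,1))/\bar f\big\}.
\]
For all $x$ and all $a\in B(z,3R-1)$, we have $|\hat d(x,a)-[x-a]|\le\eta_1$. Here $\eta_1>0$ depends only on $D$ and $\eta$, and tends to zero with $\eta$.

Let $W$ be the set of pilots within $2R+6$ hops of $z$ in the graph on the pilots. It lies in $B(z,3R-1)$. Every ball of radius $\eta_1$ centered in $B(z,R+3)$ contains a pilot, so $W$ contains all pilots in $B(z,R+3)$. Choose a maximal set of \emph{anchors} in $W$ that includes $z$ and has pairwise $\hat d\ge2\eta_1$. The anchors are $\eta_1$-separated, so their number is bounded. Find positions $y_a$ with $y_z=0$ and
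\[
\big|[y_a-y_{a'}]-\hat d(a,a')\big|\le2\eta_1\qquad\text{for all anchors }a\ne a'.
\]
The points $a-z$ satisfy this with slack $\eta_1$, so a search over a finite grid succeeds.

If some anchor $a$ has $\hat d(x,a)\le5\eta_1$, set $\Phi_0(x)=y_a$ for the first such anchor, with $z$ listed first. Otherwise $\Phi_0(x)$ is undefined. The domain contains $B(z,R+2)$, and $\Phi_0(z)=0$. On the domain,
\begin{equation}\label{eq:coarse}
\big|[\Phi_0(x)-\Phi_0(x')]-[x-x']\big|\le15\eta_1 .
\end{equation}

For small enough $\eta_1$, the map $\Phi_0$ is within $U_0$ on $B(z,R+2)$ of an isometry that sends $z$ to $0$. To see this, take a sequence of counterexamples with $\eta_1\to0$, translated so that $z=0$. By \eqref{eq:coarse} they are uniformly bounded and asymptotically equicontinuous. A subsequence converges uniformly to a map that preserves all distances below $2$. This map agrees with an isometry near each point. Isometries that agree on an open set coincide, so it is a single isometry, a contradiction.

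Choose the true coordinates so that this isometry is the identity. Then $z=0$ and $|\Phi_0(x)-x|\le U_0$ on $B(0,R+2)$. Every $x$ in the domain with $|\Phi_0(x)|\le R+1$ lies in this ball. Indeed, \eqref{eq:coarse} with $x'=\Phi_0(x)$ gives $|x-x'|\le U_0+15\eta_1<1$.

Declare a landmark located if $|\Phi_0(Z)|\le R$. The located landmarks lie in $\Omega$ and include all those in $B(0,7)$. Put $w=(\psi\circ\Phi_0)/\bar f$, with $w=0$ off the domain. Then $w$ is bounded and vanishes outside $\Omega$. For small $\eta$,
\begin{equation}\label{eq:weight}
|wf-\psi|\le2U_0\qquad\text{everywhere.}
\end{equation}

\emph{Step 3: one correction.} Let $\chi_\tau(t)=\int_t^\infty\kappa_\tau$, a smoothed version of $\one\{t\le1\}$. Given a map $\Phi$ on the domain of $\Phi_0$ and a fresh batch of landmarks $Z_1,\dots,Z_\nu$, define
\begin{align*}
G_{x,p}(y)&=w(y)\,\big(\chi_\tau(|p-\Phi(y)|)-\one\{|x-y|\le1\}\big)\,(p-\Phi(y)),\\
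\Phi^+(x)&=\Phi(x)+\frac\gamma\nu\sum_{i\le\nu}G_{x,\Phi(x)}(Z_i),
\end{align*}
where $G_{x,p}(y)=0$ if $w(y)=0$. The weight $w$ is never changed. The update therefore commutes with applying an isometry to the values of $\Phi$.

Suppose that $\Phi=\id+u$ on $\Omega$ with $\|u\|_\infty\le V\le\tau/2$, and that $\tau^{-1}\log m\le\nu\le m$. We claim that with probability $1-O(m^{-2})$ over the batch,
\begin{equation}\label{eq:step}
\|\Phi^+-\id-\mathcal J_\tau u\|_\infty\le C_D\Big(\frac{V^2}\tau+\tau^2+U_0\tau\Big)+C\sqrt{\frac{\tau\log m}\nu},
\end{equation}
where $C_D$ depends only on $D$.

First consider the mean $\int G_{x,\Phi(x)}f$. The integrand vanishes outside the shell $\big||x-y|-1\big|\le2\tau$, which has volume $O(\tau)$. Let $e=(x-y)/|x-y|$. Replacing $wf$ by $\psi$ costs $O(U_0\tau)$, by \eqref{eq:weight}. Replacing the last factor $\Phi(x)-\Phi(y)$ by $e$ costs $O(\tau^2)$. On the shell,
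\[
|\Phi(x)-\Phi(y)|=|x-y|+\langle u(x)-u(y),e\rangle+O(V^2),
\]
and Taylor's theorem gives
\[
\chi_\tau(|\Phi(x)-\Phi(y)|)=\chi_\tau(|x-y|)-\kappa_\tau(|x-y|)\langle u(x)-u(y),e\rangle+O(V^2/\tau^2).
\]
The middle term contributes $-\mathcal A_\tau u(x)$, and the remainder contributes $O(V^2/\tau)$. What is left is
\[
\int_{|e|=1}e\int\big(\chi_\tau(t)-\one\{t\le1\}\big)\,t^{D-1}\psi(x-te)\,dt\,de .
\]
The function in parentheses is odd about $t=1$ and vanishes for $|t-1|>\tau$. The function $t^{D-1}\psi(x-te)$ is Lipschitz in $t$ near $1$. So this integral is $O(\tau^2)$. All constants in this paragraph depend only on $D$.

Next consider the fluctuation. For $x\in\Omega$ and $|p-x|\le V$, the function $G_{x,p}$ is bounded and is supported on a set of probability $O(\tau)$. Bernstein's inequality gives deviations $O(\sqrt{\tau\log m/\nu})$ simultaneously on an $m^{-2}$-net of these pairs $(x,p)$. Moving to a net point $(x',p')$ changes $G_{x,p}$ by $O(m^{-2}/\tau)=O(1/m)$, except on the shell $\big||x'-y|-1\big|\le m^{-2}$. Each such shell has probability $O(m^{-2})$. With probability $1-O(m^{-2})$, each contains $O(\log m)$ batch points. Both $1/m$ and $\log m/\nu$ are at most $\sqrt{\tau\log m/\nu}$. This proves \eqref{eq:step}.

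\emph{Step 4: halving the error.} Suppose that $\Phi$ is within $U\le U_0$ of an isometry on $\Omega$. Since the update commutes with isometries, we may assume that $\Phi=\id+u$ with $\|u\|_\infty\le U$. Apply $j_0$ corrections, each with a fresh batch, using
\[
\tau=U/\theta,\qquad\nu=\lceil C'U^{-1}\log m\rceil .
\]
With $V=3^{j_0}U$, the right side of \eqref{eq:step} is at most
\[
\Big(C_D\big(9^{j_0}\theta+U_0/\theta^2+U_0/\theta\big)+C/\sqrt{\theta C'}\Big)U .
\]
Choose $\theta$ small, then $U_0$ small, and then $C'$ large, so that this is at most $2^{-j_0}U/8$, and so that $V\le\tau/2$ and $\tau\le\tau_0$. The constants $\theta$ and $U_0$ depend only on $D$.

Recall that $\mathcal J_\tau$ has norm at most $2$ for $\|\cdot\|_\infty$. By induction, the error after $j\le j_0$ corrections is at most $3^jU$, so \eqref{eq:step} applies each time. The final map is within $U/8$ of $\id+\mathcal J_\tau^{j_0}u$. By Lemma~\ref{lem:contract}, it is within $U/4$ of a map $x\mapsto x+Sx+p$, with $S$ skew-symmetric and $|S|\le C_DU$. This map differs from the isometry $x\mapsto\exp(S)x+p$ by at most $C_DU^2$ on $\Omega$. For small $U_0$, the new map is therefore within $U/2$ of an isometry.

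Start from $\Phi_0$ and repeat until the error is at most $\delta/2$. The batch sizes grow geometrically and sum to $O(\delta^{-1}\log m)$, so the second half of the landmarks suffices. There are $O(\log m)$ corrections for each of the $O(1)$ centers, so the total failure probability is $O(1/m)$. Finally, set $\hat Z=\Phi(Z)-\Phi(z)$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:cage}]
Both $Z_v$ and $\hat Z_v$ are within $1-t/2$ of $y$, which gives the inner ball. For the outer ball, let $x=y+\rho e$ lie in $A$ or $\hat A$, with $|e|=1$ and $\rho\ge0$. Choose $v$ with $\langle e,v\rangle\le-1/\sqrt D$. By \eqref{eq:cage}, $\langle e,\hat Z_v-y\rangle\le-1/(2\sqrt D)$. Hence
\[
(1+\delta)^2\ge|x-\hat Z_v|^2\ge(1-2t)^2+\rho/\sqrt D,
\]
and so $\rho\le\sqrt D(4t+3\delta)\le C_0t$.

Let $\theta=2\delta/t$. If $x\in A$, then $(1-\theta)x+\theta y$ is within $1-\theta t/2=1-\delta$ of every $Z_v$, so it lies in $\hat A$. The same holds with $A$ and $\hat A$ exchanged. The ratio of the volumes thus lies between $(1-\theta)^D$ and $(1-\theta)^{-D}$.
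\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
For large $C_1$, Lemma~\ref{lem:chart} applies. Condition on its conclusion and on the VC bound for all the landmarks. In each chart, the following hold for all $y\in B(0,4)$.
\begin{enumerate}
\item[(i)] For $h\le t\le t_*$ and each $v$, at least $cmt$ located landmarks satisfy \eqref{eq:cage}.
\item[(ii)] For $t\ge h$, at most $Cmt$ located landmarks satisfy $\big||\hat Z-y|-1\big|\le t$.
\end{enumerate}
For (i), it suffices that $1-2t+\delta\le|Z-y|\le1-t-\delta$ and $|Z-y-v|\le1/(4\sqrt D)$. This set has probability $\Omega(t)$, by \eqref{eq:flat} and $\delta=o(h)$. For (ii), the true positions lie in a shell of probability $O(t)$, since $f$ is bounded. The VC bound turns both estimates into counts, because $mh/\log m\to\infty$.

\emph{Unlimited rounds.} By (i), all the required cages exist. Suppose that $X_i\in B(p,\rho)\cap B(0,4)$. By Lemma~\ref{lem:cage}, some tested region contains $X_i$, and any such region has its net point within $\rho/2$ of $X_i$. So if $X_i\in B(0,4)$, the loop ends with $|X_i-p|<2C_0h$.

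Let $A_i(y)$ be the region of the fixed cage for $y$. If $X_i\in A_i(y)$, then $|y-p|\le3C_0h$, so this cage is tested. Thus $X_i\in A_i(y)$ exactly when the cage is tested and all its answers are yes. The search has $O(\log(1/h))$ steps, each with $O(1)$ queries.

\emph{Finite $r$.} Fix $y\in Y$. Using the seed of $X_i$, simulate the search with the answers $\one\{|\hat Z-y|\le1\}$. Landmarks that are not located play no role. Call the seed \emph{good} if the simulation satisfies two conditions:
\begin{enumerate}
\item[(a)] in each round $j\le r$, the draws contain a $t_j$-cage for $y$;
\item[(b)] in each round $j<r$, no located draw has $\big||\hat Z-y|-1\big|\le(C_0+1)h$.
\end{enumerate}

Suppose that (a) holds in a round $j<r$. The members of that cage answer yes, so $p_j$ exists. The point $y$ lies in the estimated region of a $t_j$-cage for $p_j$, so $|y-p_j|\le C_0t_j$. Hence $J_j$ contains every located landmark with $\big||\hat Z-y|-1\big|\le2t_j$. By (i) and (ii), $|J_j|\asymp mt_j$. These last two statements also hold for $j=0$.

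Given that (a) has held so far, a draw in round $j+1$ satisfies \eqref{eq:cage} with $t=t_{j+1}$ and a given $v$ with probability at least $ct_{j+1}/t_j=ch^{1/r}$. So (a) fails in this round with probability at most $2De^{-cC_2}$, which is at most $1/(4r)$ for large $C_2$. If $j+1<r$, then by (ii), condition (b) fails in this round with probability $O(kh/t_j)=O(h/t_{j+1})=o(1)$. The seed is therefore good with probability at least $1/2$.

For a good seed, let $A_i(y)$ be the region of the first $h$-cage for $y$ among the simulated draws of round $r$. Otherwise let it be empty. If $X_i\in A_i(y)$, then $|X_i-y|\le C_0h$. By (b) and $\delta\le h$, the actual search agrees with the simulation in all rounds before $r$. It thus makes the same draws in round $r$ and queries the whole cage. Conversely, if it queries the whole cage and all answers are yes, then $X_i\in A_i(y)$. The search makes at most $rk$ queries per chart.
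\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm uses $m+N=O(N(h))$ points. Since $D\ge2$, the number of landmark queries is
\[
O(m^2)=O\big(h^{-2\beta-2}\log^2(1/h)\big)=O\big(N(h)\log(1/h)\big).
\]
They are made together with the first round of the search. The total number of queries is $O(N(h)k_r(h))$.

Condition on landmarks that satisfy Lemma~\ref{lem:search}. The charts have $O(h^{-D})$ grid points in total. With probability $1-O(h)$ over the seeds, each has at least $N/4$ nonempty sets $A_i(y)$. Condition on such seeds. By Lemma~\ref{lem:cage}, the denominator of $\hat f(y)$ is $\Theta(Nh^D)$.

The numerator is now a sum of independent Bernoulli variables, with mean $\sum_i\int_{A_i(y)}f=O(Nh^D)$. By Bernstein's inequality, with probability $1-O(h)$, all numerators are within
\[
O\big(\sqrt{Nh^D\log(1/h)}\big)=O(h^\beta Nh^D)
\]
of their means. The volumes have relative error $O(\delta/h)=O(h^\beta)$. So there is a constant $C_4$ such that, for all grid points $y$,
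\begin{equation}\label{eq:est}
\inf_{B(y,C_0h)}f-C_4h^\beta\ \le\ \hat f(y)\ \le\ \sup_{B(y,C_0h)}f+C_4h^\beta .
\end{equation}
Take $C_3=C_4+\hat C(C_0+\sqrt D)^\beta$.

Let $x\in L_f$. In some chart $|x|\le2$, and a grid point $y$ lies within $\sqrt D\,h$ of $x$. By \eqref{eq:est} and Assumption~\ref{as:main}, $y$ is accepted. In particular $\hat f(y)>0$, so some output point is within $(C_0+\sqrt D)h$ of $x$.

Conversely, by \eqref{eq:est}, every accepted $y$ is within $C_0h$ of a point where $f\ge\lambda-(C_3+C_4)h^\beta$. For small $h$, Assumption~\ref{as:main} places that point within $((C_3+C_4)/\check C)^{1/\beta}h$ of $L_f$. Every output point is within $C_0h$ of an accepted $y$. So the error is $O(h)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:label}]
Run the loop of the unlimited search on every sample point in every chart. Add the point to the output if the loop finishes with $p$ within $(2C_0+\sqrt D)h$ of an accepted grid point. Any point that finishes the loop is within $2C_0h$ of $p$, so every added point is within $O(h)$ of $L_f$. A sample point of $L_f$ lies in $B(0,2)$ in some chart. There it finishes the loop and has an accepted grid point within $\sqrt D\,h$, so it is added.
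\end{proof}

\subsection{The one-dimensional example}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Use $f_0$, $a$ and the interval $K$ from Section~\ref{sec:lower}. The endpoints of $K$ leave an arc of length at least $\epsilon/2$ in $\R/\epsilon\mathbb Z$. So there is $p\in K$ such that $p+\epsilon\mathbb Z$ is at distance at least $\epsilon/4$ from both endpoints. Put $b=c_1\epsilon$ for a small constant $c_1$. Place a copy of the perturbation \eqref{eq:bump} on each interval of length $b$ centered at a point of $p+\epsilon\mathbb Z$, and call the sum $\phi$. Define
\[
G(x)=x+\frac1\lambda\int_{p-b}^x\phi,\qquad f_1=(f_0\circ G)\,G'.
\]
Then $1/2\le G'\le2$ and $G(x+\epsilon)=G(x)+\epsilon$. The map $G$ sends each of the intervals onto itself and is the identity elsewhere.

We check that $f_1\in\mathcal F$. On $K$ it equals $\lambda+\phi$. Outside $K$ it differs from $f_0$ only where $d(x,K)\ge\epsilon/8$. At such points, the bounds $|G(x)-x|\le b$ and $|\phi|\le a(b/8)^\beta$ give
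\[
\lambda-f_1(x)=(1+o(1))\min\{\lambda,\ a\,d(x,K)^\beta\}\qquad\text{as }c_1\to0,
\]
uniformly in $x$ and in small $\epsilon$. Since $\check C<a<\hat C$ and $\check Cr_c^\beta<\lambda$, the last two conditions of Assumption~\ref{as:main} hold for small $c_1$. The H\"older constant and the support of $f_1$ are bounded independently of $\epsilon$.

If the $X_i$ have density $f_1$, then the $G(X_i)$ have density $f_0$. As $G$ is increasing and commutes with translation by $\epsilon$, the two samples have the same $\epsilon$-neighborhood graph. With the same seed, an algorithm returns the same indices on both.

Let $q=p-b/4$, which is the center of a hole of radius $b/8$ in $L_{f_1}$. If the error under $f_1$ is less than $b/32$, then no returned $X_i$ is within $b/16$ of $q$. Then no returned $G(X_i)$ is within $b/32$ of $G(q)\in K$, so the error under $f_0$ is at least $b/32$. The error therefore cannot be less than $b/32=c_1\epsilon/32$ with probability $2/3$ under both densities.
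\end{proof}

\end{document}
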